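\documentclass[english,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pr}{\pi_{\mathrm{pr}}}

\begin{document}

\begin{center}
{\Large \textbf{The Cost of Multilevel Monte Carlo with Entropic Couplings:\\[2pt] A Short Proof via Symmetrization}}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the multilevel estimator of Beh, Del Moral and Jasra, which couples consecutive discretizations of a Bayesian posterior by entropic optimal transport. Their main result bounds the mean square error (MSE) by the transport costs of the couplings and concludes that, for an elliptic inverse problem, an MSE of $\delta^2$ costs $\mathcal O(\delta^{-2})$. The original proof passes through a logarithmic Sobolev inequality, the Holley--Stroock lemma, the Otto--Villani theorem and a block approximation of the optimal plan. In this article we give a short proof that uses none of these. We compare the entropic coupling with its own transpose, and bound its transport cost by Jensen's inequality and the Poincar\'e inequality on a cube. The constants are explicit, and the condition on the entropic parameter is weaker than the original one by a logarithmic factor.

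\medskip
\noindent\textbf{Keywords:} Entropic Optimal Transport, Multilevel Monte Carlo, Bayesian Inverse Problems, Symmetrization.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an inverse problem is governed by a partial differential equation, its Bayesian posterior is accessible only through a numerical solver \cite{stuart}. Multilevel Monte Carlo \cite{cgst,giles} saves work by drawing most samples with coarse solvers, provided that the posteriors at consecutive resolutions can be coupled closely. Beh, Del Moral and Jasra \cite{bdj} couple them by entropic optimal transport (EOT), and prove that with exact couplings the estimator attains the canonical Monte Carlo complexity.

Our purpose is to give a simpler proof of that result. We begin with the setting and with the one fact about EOT that the proof requires.

\subsection{Discretized posteriors}\label{sec:problem}

Let $\pi$ be a probability measure on $\X\subseteq\RR^d$, and let $\pi_0,\pi_1,\dots$ be approximations of it, where $\pi_l$ comes from a solver of mesh size $h_l=h_02^{-l}$. Given a Lipschitz $\varphi:\X\to\RR$ and a tolerance $\delta>0$, the task is to estimate $\pi(\varphi)=\int\varphi\,d\pi$ with mean square error (MSE) at most $\delta^2$. A sample at level $l$ is charged a cost of order $h_l^{-\zeta}$, where $\zeta>0$ depends on the solver.

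\subsection{Background on entropic couplings}\label{sec:eot}

Let $\mu$ and $\nu$ be probability densities on $[-1,1]^d$ with bounded logarithms, and let $\Pi(\mu,\nu)$ denote the joint laws with these marginals. The EOT problem with parameter $\varepsilon>0$ is
\begin{equation}\label{eq:eot}
\inf_{\xi\in\Pi(\mu,\nu)}\Big\{\frac12\int\|x-y\|_2^2\,\xi(dx,dy)+\varepsilon\,\KL(\xi\|\mu\otimes\nu)\Big\},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. The penalty in \cite{bdj} is written with the differential entropy of $\xi$, which changes the objective by a constant. Problem \eqref{eq:eot} has a unique minimizer, the \emph{EOT coupling}, and there are measurable real functions $f$ and $g$, the \emph{potentials}, such that its density is
\begin{equation}\label{eq:form}
\xi(x,y)=\mu(x)\,\nu(y)\exp\Big\{\frac{f(x)+g(y)-\frac12\|x-y\|_2^2}{\varepsilon}\Big\}.
\end{equation}
This is the classical optimality condition for \eqref{eq:eot}; see \cite{csiszar,rt} and \cite[Theorem~4.2]{nutz}. It is also the formula on which the algorithms of \cite{bdj} are built. We quote nothing else about EOT, and in particular no estimate on $f$ or $g$.

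\subsection{Related work, contributions and organization}\label{sec:related}

The main result of \cite{bdj} has two parts. The first, \cite[Theorem~3.1]{bdj}, bounds the MSE by the transport costs $\W_l=\E\|X-Y\|_2^2$ of the couplings between $\pi_{l-1}$ and $\pi_l$. The second is the cost statement of \cite[Section~3.2]{bdj}, announced in the abstract of that paper. For posteriors with bounded misfit on a cube, and EOT couplings with $\varepsilon_l\lesssim h_l^2/\{d\log(1/h_l)\}$, it gives an MSE of $\delta^2$ at cost $\mathcal O(\delta^{-2})$ when $\zeta<2$, and at the usual multilevel rates otherwise.

Nearly all the work lies in showing that $\W_l\lesssim h_l^2$, which \cite{bdj} does in two stages. The first bounds the Wasserstein distance $W_2(\pi_{l-1},\pi_l)$. It takes a logarithmic Sobolev inequality on an interval, tensorizes it, perturbs it by the lemma of Holley and Stroock \cite{hs}, and applies the theorem of Otto and Villani \cite{ov}. The second bounds the excess of $\W_l$ over $W_2^2$. It builds a competitor in \eqref{eq:eot} by cutting an optimal plan into blocks, in the manner of \cite{cdps,gcbcp}, and estimates the cost and the entropy of that competitor.

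Each stage has known alternatives. For the first, a Poincar\'e inequality already bounds $W_2^2$ by the $\chi^2$ divergence; see \cite{liu} and the work of Jourdain and of Ledoux cited there, as well as the comparison with the $\dot H^{-1}$ norm in \cite{peyre}. These results leave the second stage untouched. For the second, Malamut and Sylvestre \cite{ms} show that the excess is of order $\varepsilon$, with no logarithm, and Zhao and Jasra \cite{zj} use this in multilevel filtering. That argument needs an upper bound on the value of \eqref{eq:eot} together with an entropy estimate in Minty coordinates, and it leaves $W_2$ to be bounded.

In this article one estimate replaces both stages. Writing $\xi^\top(x,y)=\xi(y,x)$, we show that
\begin{equation}\label{eq:key}
\E_\xi\|X-Y\|_2^2\le2\varepsilon\,\KL(\xi\|\xi^\top)+2d\varepsilon\log2 .
\end{equation}
The Gaussian factor of \eqref{eq:form} cancels in $\xi/\xi^\top$, so the divergence involves only the marginals and the potentials. The gradients of the potentials are conditional means of $\pm(X-Y)$. Hence \eqref{eq:key} bounds $\W_l$ in terms of $h_l\W_l^{1/2}$, and $\W_l\lesssim h_l^2+d\varepsilon_l$ follows. No competitor is constructed and no result on unregularized transport is used. We obtain both parts of the main result of \cite{bdj}, the second under the weaker condition $\varepsilon_l\lesssim h_l^2$. The original proof of the first part is already brief, and there we save only the covariance computation. The substantial simplification is in the second part.

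We have not met \eqref{eq:key} in the literature, but the tools around it are known. Positive definiteness of the Gaussian kernel underlies the theory of Sinkhorn divergences \cite{feydy}. The divergence between two entropic plans is bounded through gradients of potentials and $\dot H^{-1}$ norms in \cite[Theorem~1.2]{ccgt}; our estimate of $\KL(\xi\|\xi^\top)$ is an elementary version of that computation, with the marginals exchanged. The formula for the gradients is standard \cite{pnw}. Bounding a cost by its own square root imitates the familiar duality proof of the inequality in \cite{peyre}. Sums of level increments along one path appear in \cite{rg}, and the sample sizes are those of \cite{cgst,giles}.

Section~\ref{sec:approach} defines the estimator. Section~\ref{sec:analysis} contains the results, with two lemmas proved in Appendix~\ref{app:proofs}. Section~\ref{sec:discussion} comments on the scope of the argument.

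\section{Multilevel Estimation with Exact Couplings}\label{sec:approach}

\subsection{Notation}\label{sec:notation}

A measure and its Lebesgue density share a symbol, and $\mu(u)=\int u\,d\mu$, also for signed $\mu$. We write $\|u\|_{\Lip}$ for the Lipschitz constant of $u$ in the Euclidean norm $\|\cdot\|_2$, and $\phi_d(\cdot\,;m,\Sigma)$ for the Gaussian density on $\RR^d$. Under $\E_\xi$ the pair $(X,Y)$ has law $\xi$. The transport cost of $\xi$ is $\E_\xi\|X-Y\|_2^2$, and its infimum over $\Pi(\mu,\nu)$ is $W_2^2(\mu,\nu)$. The constants hidden in $\lesssim$ and $\mathcal O$ are independent of the levels, the sample sizes and $\delta$.

\subsection{The paired estimator}\label{sec:estimator}

Fix a finest level $L$, sample sizes $N_0\ge\dots\ge N_L\ge1$ and Markov kernels $K_1,\dots,K_L$. Independently for $i=1,\dots,N_0$, draw $X_0^i\sim\pi_0$, and then draw $X_l^i\sim K_l(X_{l-1}^i,\cdot)$ for each successive $l$ such that $i\le N_l$. As in \cite{bdj}, we call this chain the $i$th lineage. The estimator is
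\begin{equation}\label{eq:estimator}
\widehat\pi_L(\varphi)=\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}D_l^i,\qquad
D_0^i=\varphi(X_0^i),\qquad D_l^i=\varphi(X_l^i)-\varphi(X_{l-1}^i)\quad(l\ge1).
\end{equation}

\section{Mathematical Analysis}\label{sec:analysis}

Section~\ref{sec:mse} proves the error bound on a general state space, and Section~\ref{sec:misfit} proves the cost statement. Like the results they reprove, both concern the oracle version of the method, in which the kernels are exact. Assumptions \ref{ass:A1} and \ref{ass:A2} are those of \cite{bdj}.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*),leftmargin=3.2em,series=assumptions]
\item\label{ass:A1} For every $l\ge1$, the law $\xi_l(dx,dy)=\pi_{l-1}(dx)K_l(x,dy)$ belongs to $\Pi(\pi_{l-1},\pi_l)$.
\end{enumerate}

\subsection{MSE in terms of transport costs}\label{sec:mse}

Put $s_0=\Var_{\pi_0}(\varphi)^{1/2}$ and, for $l\ge1$,
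\[
\W_l=\E_{\xi_l}\|X-Y\|_2^2,\qquad s_l=\|\varphi\|_{\Lip}\W_l^{1/2}.
\]
The following statement is \cite[Theorem~3.1]{bdj}. Both of its inequalities come from reading the middle expression as a squared Euclidean norm.

\begin{theo}\label{thm:mse}
Under \ref{ass:A1}, every Lipschitz $\varphi$ satisfies
\[
\E\big[\{\widehat\pi_L(\varphi)-\pi_L(\varphi)\}^2\big]
\le\sum_{l=0}^L\frac{s_l^2}{N_l}+2\sum_{0\le k<l\le L}\frac{s_ks_l}{N_k}
\le\bigg(\sum_{l=0}^L\frac{s_l}{\sqrt{N_l}}\bigg)^2 .
\]
\end{theo}

\begin{proof}
We may suppose that the $s_l$ are finite. By \ref{ass:A1}, the mean of \eqref{eq:estimator} telescopes to $\pi_L(\varphi)$, and $D_l^i$ has standard deviation at most $s_l$. Let $w_l\in\RR^{N_0}$ have entries $w_l^i=\mathbf 1\{i\le N_l\}/N_l$. Variances add over the independent lineages, and standard deviations are subadditive within each, so
\[
\Var\big(\widehat\pi_L(\varphi)\big)\le\sum_{i=1}^{N_0}\Big(\sum_{l=0}^Ls_lw_l^i\Big)^2=\Big\|\sum_{l=0}^Ls_lw_l\Big\|_2^2 .
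\]
As $\langle w_k,w_l\rangle=1/N_k$ for $k\le l$, this equals the middle expression, and the triangle inequality bounds it by the last one.
\end{proof}

\subsection{Complexity for posteriors with bounded misfit}\label{sec:misfit}

From now on $\X=[-1,1]^d$, with uniform prior $\pr$. Given data $y_{\mathrm{obs}}\in\RR^{d_y}$, a noise level $\sigma_\eta>0$ and measurable forward maps $\mathcal G_l:\X\to\RR^{d_y}$, the posteriors are
\[
\pi_l\propto e^{-\Phi_l}\pr,\qquad\Phi_l(x)=\|y_{\mathrm{obs}}-\mathcal G_l(x)\|_2^2/(2\sigma_\eta^2).
\]
The exact forward map $\mathcal G$ defines $\Phi$ and $\pi$ in the same way.
\begin{enumerate}[resume*=assumptions]
\item\label{ass:A2} For some finite $R_{\mathcal G}$ and $c_{\mathcal G}$, at all points of $\X$ and all levels,
\[
\max\{\|\mathcal G_l\|_2,\|\mathcal G\|_2\}\le R_{\mathcal G},\qquad
\|\mathcal G_l-\mathcal G_{l-1}\|_2\le c_{\mathcal G}h_l,\qquad
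\|\mathcal G_l-\mathcal G\|_2\le c_{\mathcal G}h_l .
\]
\end{enumerate}
We use the constants
\[
\Phi^*=\frac{(R_{\mathcal G}+\|y_{\mathrm{obs}}\|_2)^2}{2\sigma_\eta^2},\qquad
c_\Phi=\frac{c_{\mathcal G}(R_{\mathcal G}+\|y_{\mathrm{obs}}\|_2)}{\sigma_\eta^2},\qquad
\rho_l=e^{\Phi^*/2}\big(e^{2c_\Phi h_l}-1\big),
\]
and note that $\rho_l\lesssim h_l$. For $l\ge1$, a \emph{level-$l$ pair} $(\mu,\nu)$ is $(\pi_{l-1},\pi_l)$ or $(\pi_l,\pi)$, taken in either order.

The first lemma compares expectations under the two measures of a pair. We apply it to the potentials to control the variance, and to $\varphi$ to control the bias.

\begin{lem}\label{lem:compare}
Assume \ref{ass:A2} and let $(\mu,\nu)$ be a level-$l$ pair. Then $(\nu-\mu)(\log(\nu/\mu))\le\rho_l^2$, and every Lipschitz $u:\X\to\RR$ satisfies
\[
|(\nu-\mu)(u)|\le\rho_l\,\mu\big(\|\nabla u\|_2^2\big)^{1/2}.
\]
\end{lem}

The second lemma is inequality \eqref{eq:key}. It says that a coupling of the form \eqref{eq:form} can move mass much further than $\sqrt{d\varepsilon}$, in mean square, only by being asymmetric.

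\begin{lem}\label{lem:sym}
Let $\varepsilon>0$ and let $\xi(x,y)=a(x)b(y)e^{-\|x-y\|_2^2/(2\varepsilon)}$ be a probability density on $\X\times\X$, with $\log a$ and $\log b$ bounded. Then, with $\xi^\top(x,y)=\xi(y,x)$,
\[
\E_\xi\|X-Y\|_2^2\le2\varepsilon\,\KL(\xi\|\xi^\top)+2d\varepsilon\log2 .
\]
\end{lem}

Combining the two lemmas gives the transport cost of the EOT coupling.

\begin{prop}\label{prop:cost}
Assume \ref{ass:A2}. For every $\varepsilon>0$, the EOT coupling $\xi$ of a level-$l$ pair $(\mu,\nu)$ satisfies
\[
\E_\xi\|X-Y\|_2^2\le20\rho_l^2+4d\varepsilon .
\]
In particular, letting $\varepsilon\to0$, $W_2^2(\mu,\nu)\le20\rho_l^2$.
\end{prop}

\begin{proof}
Write $\W=\E_\xi\|X-Y\|_2^2$. Since $\W\le4d$, we may suppose that $\varepsilon\le1$.

\emph{Potentials.} The first marginal of \eqref{eq:form} is $\mu$, so for almost every $x$,
\[
e^{-f(x)/\varepsilon}=\int_\X e^{-\|x-y\|_2^2/(2\varepsilon)}\,e^{g(y)/\varepsilon}\,\nu(dy).
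\]
As $\X$ is bounded, $e^{g/\varepsilon}$ is therefore $\nu$-integrable, and the right side is smooth and positive on $\RR^d$. After a change on a null set, $f$ is thus smooth, and differentiation gives $\nabla f(x)=\E_\xi[X-Y\mid X=x]$. The same reasoning applies to $g$. By Jensen's inequality,
\[
\mu\big(\|\nabla f\|_2^2\big)\le\W,\qquad\nu\big(\|\nabla g\|_2^2\big)\le\W .
\]

\emph{Asymmetry.} The Gaussian factor cancels in $\xi/\xi^\top$. Lemma~\ref{lem:compare}, for $(\mu,\nu)$ and for $(\nu,\mu)$, then gives
\[
\varepsilon\,\KL(\xi\|\xi^\top)=(\mu-\nu)(f)+(\nu-\mu)(g)+\varepsilon\,(\nu-\mu)\big(\log(\nu/\mu)\big)\le2\rho_l\W^{1/2}+\rho_l^2 .
\]

\emph{Conclusion.} By Lemma~\ref{lem:sym}, with $a=\mu e^{f/\varepsilon}$ and $b=\nu e^{g/\varepsilon}$,
\[
\W\le4\rho_l\W^{1/2}+2\rho_l^2+2d\varepsilon\le\tfrac12\W+10\rho_l^2+2d\varepsilon .\qedhere
\]
\end{proof}

We can now prove the cost statement. Its last sentence covers the near-optimal couplings allowed by \cite[Corollary~3.4]{bdj}.

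\begin{theo}\label{thm:cost}
Assume \ref{ass:A2}, let $\varphi$ be Lipschitz, and suppose that \eqref{eq:estimator} costs $\mathcal O(\sum_{l=0}^LN_lh_l^{-\zeta})$. Let $K_l$ be the conditional law of $Y$ given $X$ under the EOT coupling of $(\pi_{l-1},\pi_l)$, with parameter $\varepsilon_l\lesssim h_l^2$. Then for every $\delta\in(0,\frac12)$ there are $L$ and $N_0\ge\dots\ge N_L$ such that $\E[\{\widehat\pi_L(\varphi)-\pi(\varphi)\}^2]\le\delta^2$, at cost
\begin{itemize}
\item $\mathcal O(\delta^{-2})$ if $\zeta<2$,
\item $\mathcal O(\delta^{-2}\log^2\delta)$ if $\zeta=2$,
\item $\mathcal O(\delta^{-\zeta})$ if $\zeta>2$.
\end{itemize}
The same holds for any kernels that satisfy \ref{ass:A1} and $\W_l\lesssim W_2^2(\pi_{l-1},\pi_l)+h_l^2$.
\end{theo}

\begin{proof}
\emph{Error.} In both cases Proposition~\ref{prop:cost} gives $s_l\lesssim2^{-l}$. By Theorem~\ref{thm:mse}, the variance is at most $2\sum_k(s_k/N_k)\sum_{l\ge k}s_l\lesssim\sum_k4^{-k}/N_k$. By Lemma~\ref{lem:compare}, the bias satisfies $|\pi_L(\varphi)-\pi(\varphi)|\le\rho_L\|\varphi\|_{\Lip}\lesssim2^{-L}$. Hence, for some constant $C$,
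\[
\E\big[\{\widehat\pi_L(\varphi)-\pi(\varphi)\}^2\big]\le C\Big(4^{-L}+\sum_{l=0}^L\frac{4^{-l}}{N_l}\Big).
\]

\emph{Sample sizes.} Take the least $L\ge1$ with $2C4^{-L}\le\delta^2$, so that $2^L=\mathcal O(\delta^{-1})$, and put
\[
S=\sum_{l=0}^L2^{(\zeta/2-1)l},\qquad N_l=\big\lceil4^LS\,2^{-(\zeta/2+1)l}\big\rceil .
\]
The $N_l$ are non-increasing and $\sum_l4^{-l}/N_l\le4^{-L}$, so the MSE is at most $\delta^2$. Since $S\ge2^{(\zeta/2-1)L}$, each number being rounded is at least one, and rounding at most doubles it. The cost is therefore $\mathcal O(4^LS^2)$. In the three cases $S$ is $\mathcal O(1)$, $L+1$ and $\mathcal O(2^{(\zeta/2-1)L})$ respectively.
\end{proof}

The elliptic problem of \cite{bdj,mlsmc} observes point values of the solution of a Dirichlet problem on $(0,1)$. The source is square integrable, and the coefficient is bounded, Lipschitz and bounded away from zero, uniformly in $x\in\X$. Piecewise-linear finite elements then have $H^1$ error $\mathcal O(h_l)$, uniformly in $x$, and the $H^1$ norm controls point values. Thus \ref{ass:A2} holds; see \cite[Section~4]{mlsmc}. The linear systems are tridiagonal, so $\zeta=1$ and Theorem~\ref{thm:cost} gives the cost $\mathcal O(\delta^{-2})$.

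The dependence on the dimension and on the noise is also preserved. The bound $W_2^2\le20\rho_l^2$ is \cite[Lemma~3.3]{bdj}, with the value $10$ for its unspecified constant $C_0$. For the EOT couplings, \cite{bdj} adds to this the term $2d\varepsilon_l\{\log(1+2/\varepsilon_l)+4+2\varepsilon_l\}$, where Proposition~\ref{prop:cost} adds the smaller term $4d\varepsilon_l$.

\section{Discussion}\label{sec:discussion}

The complexity of the paired estimator depends only on the order of $\W_l$, and this order can be read from the product form of the coupling, with no reference to the optimal plan. Accordingly, we bypass \cite[Lemma~3.5]{bdj}, which compares the entropic and optimal costs for arbitrary marginals, and do not reprove it. Nor do we revisit \cite[Corollaries~3.6 and~3.7]{bdj}, on fitted kernels and Metropolis--Hastings corrections. They take as input a bound on the transport cost of the exact coupling, which Proposition~\ref{prop:cost} supplies.

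The limitations of the original result remain. The cost model does not charge for finding the exact kernels, the factor $e^{\Phi^*}$ is large when the noise is small, and Gaussian priors with unbounded misfit are not covered.

\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:analysis}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{Densities.} On the ball of radius $R_{\mathcal G}$ about the origin, the function $z\mapsto\|y_{\mathrm{obs}}-z\|_2^2/(2\sigma_\eta^2)$ takes values in $[0,\Phi^*]$ and has Lipschitz constant at most $(R_{\mathcal G}+\|y_{\mathrm{obs}}\|_2)/\sigma_\eta^2$. By \ref{ass:A2}, the density $m=d\mu/d\pr$ therefore satisfies $\sup m\le e^{\Phi^*}\inf m$, and the misfits of $\mu$ and $\nu$ differ by at most $c_\Phi h_l$. So do the logarithms of their normalizing constants, whence $|\log(\nu/\mu)|\le2c_\Phi h_l$. Both $|\log(\nu/\mu)|$ and $|\nu/\mu-1|$ are thus at most $r=e^{2c_\Phi h_l}-1$. This gives $(\nu-\mu)(\log(\nu/\mu))\le r^2\le\rho_l^2$.

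\emph{Poincar\'e inequality.} We recall why $\Var_{\pr}(u)\le\pr(\|\nabla u\|_2^2)$. Let $\lambda=\arccos0>1$, and let $u_k$, $k\in\mathbb N_0^d$, be the coefficients of $u$ in the orthonormal basis of $L^2(\pr)$ obtained by normalizing $\prod_j\cos\{\lambda k_j(x_j+1)\}$. For $k_j\ge1$, changing the $j$th cosine to a sine gives an orthonormal family that vanishes at $x_j=\pm1$. Integrating by parts, the coefficients of $\partial_ju$ in this family are $-\lambda k_ju_k$. By Bessel's inequality,
\[
\pr\big(\|\nabla u\|_2^2\big)\ge\lambda^2\sum_k\|k\|_2^2\,u_k^2\ge\sum_{k\ne0}u_k^2=\Var_{\pr}(u).
\]

\emph{Comparison.} Subtracting a constant from $u$, we may suppose that $\pr(u)=0$. Then
\[
|(\nu-\mu)(u)|^2\le r^2\mu(u^2)\le r^2(\sup m)\,\pr\big(\|\nabla u\|_2^2\big)\le r^2e^{\Phi^*}\mu\big(\|\nabla u\|_2^2\big),
\]
and $r^2e^{\Phi^*}=\rho_l^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
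\emph{Symmetrization.} Put $c=\sqrt{ab}$, so that $\sqrt{\xi\xi^\top}(x,y)=c(x)c(y)e^{-\|x-y\|_2^2/(2\varepsilon)}$. For $t>0$, the formula for the Gaussian characteristic function and Fubini's theorem give
\[
Q(t):=\int_{\X\times\X}c(x)c(y)\,e^{-\|x-y\|_2^2/(2t)}\,dx\,dy
=\int_{\RR^d}\Big|\int_\X c(x)e^{\mathrm i\langle\omega,x\rangle}dx\Big|^2\phi_d(\omega;0,t^{-1}I_d)\,d\omega .
\]
Since $\phi_d(\omega;0,(2\varepsilon)^{-1}I_d)\le2^{d/2}\phi_d(\omega;0,\varepsilon^{-1}I_d)$ for every $\omega$,
\[
Q(2\varepsilon)\le2^{d/2}Q(\varepsilon)=2^{d/2}\int\sqrt{\xi\xi^\top}\le2^{d/2},
\]
where the last step is the Cauchy--Schwarz inequality.

\emph{Jensen's inequality.} By concavity of the logarithm,
\[
\frac{\E_\xi\|X-Y\|_2^2}{4\varepsilon}-\frac12\KL(\xi\|\xi^\top)
\le\log\E_\xi\bigg[e^{\|X-Y\|_2^2/(4\varepsilon)}\sqrt{\frac{\xi(Y,X)}{\xi(X,Y)}}\,\bigg]
=\log Q(2\varepsilon)\le\frac d2\log2 .
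\]
Multiplying by $4\varepsilon$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{bdj}
Beh, J., Del Moral, P. \& Jasra, A. (2026). Sequential entropic optimal transport for Bayesian inverse problems via multilevel Monte Carlo. arXiv:2610.29546.

\bibitem{mlsmc}
Beskos, A., Jasra, A., Law, K., Tempone, R. \& Zhou, Y. (2017). Multilevel sequential Monte Carlo samplers. \emph{Stochastic Process. Appl.}, \textbf{127}, 1417--1440.

\bibitem{cdps}
Carlier, G., Duval, V., Peyr\'e, G. \& Schmitzer, B. (2017). Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, \textbf{49}, 1385--1418.

\bibitem{ccgt}
Chiarini, A., Conforti, G., Greco, G. \& Tamanini, L. (2023). Gradient estimates for the Schr\"odinger potentials: convergence to the Brenier map and quantitative stability. \emph{Comm. Partial Differential Equations}, \textbf{48}. arXiv:2207.14262.

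\bibitem{cgst}
Cliffe, K. A., Giles, M. B., Scheichl, R. \& Teckentrup, A. L. (2011). Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. \emph{Comput. Vis. Sci.}, \textbf{14}, 3--15.

\bibitem{csiszar}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, \textbf{3}, 146--158.

\bibitem{feydy}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A. \& Peyr\'e, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{Proc. AISTATS}. arXiv:1810.08278.

\bibitem{gcbcp}
Genevay, A., Chizat, L., Bach, F., Cuturi, M. \& Peyr\'e, G. (2019). Sample complexity of Sinkhorn divergences. \emph{Proc. AISTATS}.

\bibitem{giles}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, \textbf{56}, 607--617.

\bibitem{hs}
Holley, R. \& Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, \textbf{46}, 1159--1194.

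\bibitem{liu}
Liu, Y. (2020). The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, \textbf{25}. arXiv:1902.04196.

\bibitem{ms}
Malamut, H. \& Sylvestre, M. (2023). Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940.

\bibitem{nutz}
Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem{ov}
Otto, F. \& Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, \textbf{173}, 361--400.

\bibitem{peyre}
Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, \textbf{24}. arXiv:1104.4631.

\bibitem{pnw}
Pooladian, A.-A. \& Niles-Weed, J. (2021). Entropic estimation of optimal transport maps. arXiv:2109.12004.

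\bibitem{rg}
Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, \textbf{63}, 1026--1043.

\bibitem{rt}
R\"uschendorf, L. \& Thomsen, W. (1993). Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.}, \textbf{17}, 369--375.

\bibitem{stuart}
Stuart, A. M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, \textbf{19}, 451--559.

\bibitem{zj}
Zhao, K. \& Jasra, A. (2026). On sequential entropic optimal transport filter and its multilevel variants. arXiv:2611.01752.

\end{thebibliography}

\end{document}
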